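# Sampling Signals on Product Graphs under Query-Load Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the *load* of a factor node, the number of queries that involve it, can be reduced when a bandlimited signal on a product graph is sampled. The grid sampler of Ortiz-Jiménez et al. concentrates the load on a few nodes. For rectangular and staircase bands of known support, we prove a rank lower bound on the loads of each factor, and show that one sampling set of minimum size attains the bounds of all factors at once. For noisy samples and a rectangular band of dimension $K$, we consider prescribed loads of total $m$ under which the polled nodes of each factor have equal leverage. If $K/m\to\delta<1$ and at least two factor bandwidths grow, some design with exactly these loads has mean squared error at most $1/(1-\delta)+o(1)$ times that of the corresponding grid, rescaled to $m$ samples. A two-factor example shows that this constant cannot be lowered. Our proofs establish existence only, and the noisy designs may measure a product node repeatedly unless one factor has all loads at most one.

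**Index Terms:** Active learning, experimental design, product graphs, sparse sampling, stable polynomials.

## 1. Introduction

A sample of a signal on a product graph uses one resource from each factor. A rating requires a user and a movie, and a reading in a sensor network requires a device and a time slot. Ortiz-Jiménez, Coutino, Chepuri and Leus [1] select some nodes of each factor and observe all their combinations. The design problem then lives on the factors rather than on their much larger product. Related work keeps this grid structure [2–4].

A grid asks a lot of the nodes that it selects. If the user and movie graphs have bandwidths $K_1$ and $K_2$, every polled user must rate at least $K_2$ movies. In the recommender experiment of [1], each of 25 users rates 75 movies, while the other 918 users rate none. In practice, however, users answer few questions, batteries allow few readings, and time slots carry few packets.

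In this paper, we determine how far these loads can be lowered, and bound the resulting noise amplification. Spreading samples over one graph factor has been studied when the other domain is continuous [5]. Without load limits, volume sampling [6, 7] gives $m$ samples whose mean squared error (MSE) is within a factor $m/(m-K+1)$ of the fractional optimum, where $K$ is the signal dimension. Limits on $R$ factors add $R$ partition constraints. For arbitrary measurement vectors, even one such constraint makes the MSE NP-hard to approximate within $2^{\mathrm{poly}(K)}$ [8].

The best general tools that we know leave two gaps. Iterative relaxation ensures noiseless recovery, but may exceed each limit by $R-1$ [9]. Random pairing of two factors respects the loads, but needs order $K\log K$ samples in the worst case (see [10] for the matrix concentration bound). Kadison–Singer methods [11, 12] remove such logarithms for independent or strongly Rayleigh sampling, and random perfect matchings are neither.

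We close both gaps by using the Kronecker structure. Noiseless recovery under load limits splits exactly into one condition per factor. Under a leverage condition, exact loads on all factors are compatible with the constant $m/(m-K+1)$, up to a factor that tends to one for fixed oversampling and growing bandwidths. This second result is our main one, and we give a matching lower bound.

## 2. Background and modeling

We write $[n]=\{1,\dots,n\}$, and $b(\mathcal X)=\sum_{v\in\mathcal X}b(v)$ for a vector $b$ indexed by nodes.

### 2.1. Signals on product graphs

Consider $R\ge2$ undirected graphs with node sets $\mathcal V_i$ of size $N_i$. Let $\tilde U_i\in\mathbb C^{N_i\times K_i}$ contain $K_i\ge2$ known orthonormal eigenvectors of the $i$th shift operator, and denote its rows by $u_{i,v}^H$. Put
$$K=\prod_iK_i,\qquad k_i=K/K_i .$$
The model of [1, 2] is $x=(\tilde U_1\otimes\cdots\otimes\tilde U_R)\tilde x_{\rm f}$, which we call the *rectangular* band. The product node $v=(v_1,\dots,v_R)$ has measurement vector $\psi_v=u_{1,v_1}\otimes\cdots\otimes u_{R,v_R}$.

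More generally, a band is a nonempty set $\Lambda\subseteq[K_1]\times\cdots\times[K_R]$, and $\psi_v$ is restricted to the coordinates in $\Lambda$. The band is a *staircase* if lowering a coordinate of one of its elements never leaves it. Rectangular bands are staircases. So are the low-pass bands of a Cartesian product, when each factor's frequencies are in increasing order.

A *design* $\mathcal D$ is a list of $m$ product nodes, each observed in independent noise of unit variance. Its information matrix and least-squares error are
$$T(\mathcal D)=\sum_{v\in\mathcal D}\psi_v\psi_v^H,\qquad \mathrm{MSE}(\mathcal D)=\operatorname{tr}T(\mathcal D)^{-1}.$$
The design is *identifying* if $T(\mathcal D)$ is invertible. Otherwise its MSE is infinite.

### 2.2. Loads

The load $a_i(v)$ is the number of entries of $\mathcal D$ whose $i$th coordinate is $v$. Each vector $a_i$ sums to $m$. If some $a_i$ takes only the values 0 and 1, then no product node is repeated.

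The loads determine the factor information matrices and, when these are invertible, the largest leverages:
$$T_i=\sum_v a_i(v)\,u_{i,v}u_{i,v}^H,\qquad \ell_i=\max_{a_i(v)>0}u_{i,v}^HT_i^{-1}u_{i,v}.$$
The leverages, counted with multiplicity, sum to $K_i$, so $\ell_i\ge K_i/m$. We call the loads *flat* if equality holds for every $i$.

For a rectangular band, our benchmark is
$$\mathrm{MSE}_0=m^{R-1}\prod_i\operatorname{tr}T_i^{-1}. \tag{1}$$
This is the error of the grid with multiplicities $a_1,\dots,a_R$, rescaled from its $m^R$ samples to $m$ samples. In particular, if each $a_i$ is uniform on a set $\mathcal L_i$, then
$$\mathrm{MSE}_0=\frac{\prod_i|\mathcal L_i|}{m}\,\mathrm{MSE}(\mathcal L_1\times\cdots\times\mathcal L_R).$$
A design with error $\mathrm{MSE}_0$ is therefore as efficient per sample as the sampler of [1] on the same factor nodes.

## 3. Sampler design

We first ask which limits permit recovery without noise. Split a staircase $\Lambda$ into lines parallel to the $i$th axis, and let $\mathcal H_i$ be the multiset of their lengths. Let $r_{i,h}(\mathcal X)$ be the rank of the submatrix of $\tilde U_i$ with rows $\mathcal X$ and columns $1,\dots,h$.

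**Theorem 1.** *Let $\Lambda$ be a staircase, and let $b_i:\mathcal V_i\to\mathbb Z_{\ge0}$ be load limits. An identifying design with $a_i\le b_i$ for all $i$ exists if and only if*
$$b_i(\mathcal V_i\setminus\mathcal X)\ \ge\ \sum_{h\in\mathcal H_i}\bigl(h-r_{i,h}(\mathcal X)\bigr)\quad\text{for all }i\text{ and all }\mathcal X\subseteq\mathcal V_i. \tag{2}$$
*In that case, $|\Lambda|$ distinct product nodes suffice.*

*Proof.* See Appendix A. ∎

Although the problem is an intersection of $R+1$ matroids, (2) can be tested by one matroid union computation per factor. For a rectangular band, $\mathcal H_i$ consists of $k_i$ copies of $K_i$. The smallest possible peak load on factor $i$ is then
$$d_i^\star=\max_{\mathcal X\subsetneq\mathcal V_i}\left\lceil\frac{k_i\,\bigl(K_i-r_{i,K_i}(\mathcal X)\bigr)}{N_i-|\mathcal X|}\right\rceil, \tag{3}$$
and a single design attains all $R$ minima. If every $K_i$ rows of $\tilde U_i$ are independent, then $d_i^\star=\lceil K/N_i\rceil$. An identifying grid needs load at least $K/K_i$.

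For two generic factors, staircases are the only bands for which the problem splits in this way.

**Proposition 1.** *Let $R=2$ and $N_i>K_i$. Suppose that no reordering of the two sets of frequencies makes $\Lambda$ a staircase. Then, for almost all real $\tilde U_1,\tilde U_2$ with orthonormal columns, there are limits $b_1,b_2$ such that an identifying design can respect either one, but not both.*

*Proof.* See Appendix A. ∎

We now turn to noise. The next result allows the loads to be chosen separately on each factor. For example, they can be uniform on the sets returned by the algorithm of [1], provided that the leverage condition holds.

**Theorem 2.** *Let the band be rectangular. Let $a_1,\dots,a_R$ be nonnegative integer vectors, each of sum $m$, with invertible $T_i$. Suppose that, for every $i$,*
$$\delta_i:=k_i\ell_i<1,\qquad \varepsilon_i:=\frac{8\,\delta_i^{3/2}}{(1-\delta_i)^2\sqrt{k_i}}\le\frac12. \tag{4}$$
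*Then some design $\mathcal D$ with exactly these loads satisfies*
$$\mathrm{MSE}(\mathcal D)\le(m-K+1)^{R-1}\prod_i\frac{\operatorname{tr}T_i^{-1}}{(1-\delta_i+\ell_i)(1-\varepsilon_i)}. \tag{5}$$
*If the loads are also flat, then $\delta_i=K/m$ and*
$$\mathrm{MSE}(\mathcal D)\le\frac{m}{m-K+1}\cdot\frac{\mathrm{MSE}_0}{\prod_i(1-\varepsilon_i)}. \tag{6}$$

*Proof.* See Appendix B. ∎

For flat loads, (4) holds for all bandwidths once $m\ge7K$. It also holds for any fixed $K/m<1$ once $\min_ik_i$ is large enough. Since $R\le1+\log_2\min_ik_i$, the correction in (6) tends to one uniformly in the number of factors. Thus, for flat loads,
$$\mathrm{MSE}(\mathcal D)\le\Bigl(\frac1{1-\delta}+o(1)\Bigr)\mathrm{MSE}_0\quad\text{as }K/m\to\delta<1,\ \ \min_ik_i\to\infty. \tag{7}$$
The following example shows that this constant is the best possible.

**Theorem 3.** *Let $p>k\ge2$ be integers, let $n$ be a positive multiple of $k$, and let $\gamma<(p-1)/(p-k)$. There are two connected weighted graphs with low-pass Laplacian bands of sizes $K_1=p+n-1$ and $K_2=k$, and flat $0/1$ loads of sum $m=pn$, such that every design with these loads has $\mathrm{MSE}\ge\gamma\,\mathrm{MSE}_0$.*

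*Proof.* See Appendix C. ∎

Given $\delta\in(0,1)$, take $p=\lceil k/\delta\rceil$ and $n=kp$, and let $k\to\infty$. Then $K/m\to\delta$, both bandwidths grow, and $(p-1)/(p-k)\to1/(1-\delta)$.

## 4. Worked examples

This section evaluates the bounds in closed form. No simulations are involved.

### 4.1. Point clouds and recommender systems

Table 1 gives the peak loads for the dimensions used in [1]. Its last column is always a lower bound. By (3), it is attained if every $K_i$ rows of $\tilde U_i$ are independent, which we have not checked on the datasets.

| Experiment | $(N_1,N_2)$ | $(K_1,K_2)$ | Grid of [1] | Smallest grid | Any design |
|---|---|---|---|---|---|
| Frames × markers | (573, 1502) | (500, 70) | (75, 525) | (70, 500) | (62, 24) |
| Users × movies | (943, 1682) | (20, 20) | (75, 25) | (20, 20) | (1, 1) |

*Table 1. Peak loads on the two factors.*

For the recommender system, the exact condition is weaker. Recovery is possible from 400 users who each rate one movie, with no movie rated twice, if and only if the rows of each $\tilde U_i$ contain 20 disjoint bases.

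### 4.2. Cycles and clustered signals

Take two cycles of length $m$ with their Fourier bases, and arbitrary frequency sets of sizes $K_1,K_2\ge2$. Unit loads are flat, and $\mathrm{MSE}_0=mK$. Every design of size $m$ has $\operatorname{tr}T=K/m$, and hence $\mathrm{MSE}\ge K^2/\operatorname{tr}T=mK$. Here, therefore, $\mathrm{MSE}_0$ is a lower bound even without load limits.

If $m\ge7K$, then (6) gives a pattern with one sample in each row and column whose error is within a factor $3.5$ of this bound. For $m=2K$, the factor guaranteed by (6) tends to $2$ as both bandwidths grow.

A random pairing does not suffice in general. Suppose that each factor has $m=Ck^2$ nodes in $k$ equal classes, with signals constant on classes, where $C$ is a fixed integer. A random pairing misses a given pair of classes with probability
$$\binom{m-m/k}{m/k}\Big/\binom{m}{m/k}\longrightarrow e^{-C}.$$
Its expected rank deficiency is thus $(e^{-C}+o(1))K$.

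## 5. Conclusions

For staircase bands, we have found the exact load limits under which a product graph signal can be recovered, and they can be checked one factor at a time. For rectangular bands with flat loads and growing bandwidths, any fixed oversampling ratio $1/\delta>1$ gives an error within $1/(1-\delta)+o(1)$ of the rescaled grid error. This constant is sharp. Finding the designs of Theorems 1 and 2 in polynomial time, with no violation of the loads, is left open.

## Appendix A. Proofs of Theorem 1 and Proposition 1

The ingredients of this appendix are classical. Staircases are the hierarchical models for which product designs are D-optimal [13]. The Cauchy–Binet formula is combined with the Kronecker determinant formula in [14], for a different purpose. Partitions into independent sets also govern symmetrized tensors; see [15].

**Proof of Theorem 1.** For positive variables $x_{i,v}$, set $A_i=\sum_vx_{i,v}u_{i,v}u_{i,v}^H$. Let $\Delta_{i,h}$ be its leading $h\times h$ minor. Write $A_i=C_iC_i^H$ with $C_i$ lower triangular, and put $C=\bigotimes_iC_i$.

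The entry $C_{\nu,\mu}$ vanishes unless $\mu\le\nu$ in every coordinate. Since $\Lambda$ is a staircase, $(CC^H)_{\Lambda,\Lambda}=C_{\Lambda,\Lambda}C_{\Lambda,\Lambda}^H$. Moreover, $C_{\Lambda,\Lambda}$ is triangular in lexicographic order. Hence
$$\det\Bigl(\bigotimes_iA_i\Bigr)_{\Lambda,\Lambda}=\prod_{\nu\in\Lambda}\prod_i|C_i(\nu_i,\nu_i)|^2=\prod_i\prod_{h\in\mathcal H_i}\Delta_{i,h}.$$
The matrix on the left equals $\sum_v(\prod_ix_{i,v_i})\psi_v\psi_v^H$. Cauchy–Binet therefore gives the polynomial identity
$$\sum_{|\mathcal D|=|\Lambda|}\det T(\mathcal D)\prod_{i,v}x_{i,v}^{a_i(v)}=\prod_i\prod_{h\in\mathcal H_i}\Delta_{i,h}, \tag{8}$$
where $\mathcal D$ ranges over sets of product nodes and the $a_i$ are its loads.

By Cauchy–Binet again, $\Delta_{i,h}$ has nonnegative coefficients. Its monomials are exactly $\prod_{v\in\mathcal B}x_{i,v}$ with $|\mathcal B|=r_{i,h}(\mathcal B)=h$. There is no cancellation on either side of (8). Thus $(a_1,\dots,a_R)$ are the loads of an identifying set of size $|\Lambda|$ if and only if each $a_i$ is a sum of indicator vectors of such sets $\mathcal B$, one for each $h\in\mathcal H_i$.

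Every identifying design contains an identifying set of size $|\Lambda|$. It remains to decide when such a sum fits below $b_i$. The matroid union theorem [16, Ch. 42] states that, for matroids with ranks $r_j$ on a set $E$, the largest union of independent sets, one from each matroid, has size
$$\min_{X\subseteq E}\Bigl\{|E\setminus X|+\sum_jr_j(X)\Bigr\}.$$
Apply it with $b_i(v)$ parallel copies of each node and the ranks $r_{i,h}$, $h\in\mathcal H_i$. A minimizer can be taken to be a union of whole classes of copies. The largest union therefore has size $\sum_{h\in\mathcal H_i}h$ exactly when (2) holds. ∎

**Proof of Proposition 1.** Regard $\Lambda$ as a $0/1$ matrix. Sort its row sums $\alpha$ and column sums $\beta$ in decreasing order, and let primes denote conjugate partitions.

Label the nodes by integers, and consider the design $\{(v,w):w\le K_2,\ v\le\beta_w\}$. Its load on the first factor is $\beta'$. If $\tilde U_2$ consists of the first $K_2$ columns of the identity, its measurement matrix is block diagonal, with square submatrices of $\tilde U_1$ as blocks. These are invertible for generic $\tilde U_1$. The manifolds of real matrices with orthonormal columns are connected, since $N_i>K_i$. By analyticity, the design is identifying for almost all pairs $\tilde U_1,\tilde U_2$. Symmetrically, the load $\alpha'$ is attainable on the second factor.

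Take $b_1=\beta'$ and $b_2=\alpha'$. Both sum to $|\Lambda|$, so an identifying design respecting both would be a $0/1$ matrix with exactly these margins. The row sums of a $0/1$ matrix are majorized by the conjugate of its column sums. Applied to this design and to $\Lambda$, this gives $\beta'\preceq\alpha\preceq\beta'$.

Hence $\alpha=\beta'$. For every $s$, the first $s$ rows of $\Lambda$ then contain $\min(s,\beta_w)$ entries of each column $w$. This makes $\Lambda$ a staircase, a contradiction. ∎

## Appendix B. Proof of Theorem 2

We bound the best error by a ratio of expected determinants, as in volume sampling [6, 7]. Over random pairings, this ratio splits into one term per factor. We then bound each term by induction on $k_i$.

For a polynomial $f$, let $\langle f\rangle$ be the sum of the coefficients of its square-free monomials. For a finite family of vectors $u_t$ spanning $\mathbb C^n$, and for $c\in\mathbb C^n$, write
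$$A(x)=\sum_tx_tu_tu_t^H,\qquad A=A(\mathbf 1),$$
$$P=\det A(x),\qquad P_c=c^H\operatorname{adj}(A(x))\,c.$$
Then $\det(A(x)+zcc^H)=P+zP_c$. The leverages of the family are the numbers $u_t^HA^{-1}u_t$.

### B.1. Averaging over pairings

Give factor $i$ a list of $m$ slots, in which node $v$ appears $a_i(v)$ times. Let $A_i(x_i)$ and $P_i$ belong to the corresponding vectors, with one variable per slot, and put $Q_i=\operatorname{tr}\operatorname{adj}A_i(x_i)$. Note that $A_i(\mathbf1)=T_i$. Also $m>K$, because $K/m\le\delta_i<1$.

For independent uniform permutations $\pi_2,\dots,\pi_R$, the slot tuples $(t,\pi_2(t),\dots,\pi_R(t))$, $t\in[m]$, define a design with the required loads. Let $T$ be its information matrix.

The Kronecker structure gives
$$\det\bigotimes_iA_i(x_i)=\prod_iP_i^{k_i},\qquad \operatorname{tr}\operatorname{adj}\bigotimes_iA_i(x_i)=\prod_iP_i^{k_i-1}Q_i.$$
By Cauchy–Binet, the left sides are sums over sets of $d=K$ and $d=K-1$ slot tuples, respectively. Each set contributes the Gram determinant of its measurement vectors times the product of its slot variables.

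This monomial is square-free exactly when no slot is used twice. Such a set lies in the random design with probability $((m-d)!/m!)^{R-1}$, and no other set ever does. Consequently,
$$\mathbb E\det T=\Bigl(\frac{(m-K)!}{m!}\Bigr)^{R-1}\prod_i\langle P_i^{k_i}\rangle,$$
$$\mathbb E\operatorname{tr}\operatorname{adj}T=\Bigl(\frac{(m-K+1)!}{m!}\Bigr)^{R-1}\prod_i\langle P_i^{k_i-1}Q_i\rangle.$$
We have $\operatorname{tr}\operatorname{adj}T\ge0$ even when $T$ is singular. Hence, if every $\langle P_i^{k_i}\rangle$ is positive, some pairing is identifying and satisfies
$$\operatorname{tr}T^{-1}\le(m-K+1)^{R-1}\prod_i\frac{\langle P_i^{k_i-1}Q_i\rangle}{\langle P_i^{k_i}\rangle}. \tag{9}$$

### B.2. A barrier estimate

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use the following standard facts [11, 17, 18].

- The determinant of a linear combination of positive semidefinite matrices is stable in the coefficients, unless it vanishes identically.
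- Each of these operations produces a stable polynomial or zero from stable ones: multiplication, identification of variables, a substitution $w\mapsto\alpha+\beta w$ with real $\alpha$ and $\beta\ge0$, the operator $1+\partial_w$, and deletion of all monomials that are not square-free.

The next lemma adapts the barrier method of [11], in the form that Anari and Oveis Gharan [12] use for the operator $1-\partial^2$. We shift two groups of variables by different amounts. This allows $\theta$ to be close to one when $\ell$ is small.

**Lemma 1.** *Let the family $(u_t)$ have leverages at most $\ell<1$. Let $g$ be homogeneous, multi-affine and stable, with nonnegative coefficients and $\partial_t\log g(\mathbf1)\le\theta$ for all $t$. Suppose that $\xi:=\theta/(1-\sqrt\ell)^2$ lies in $(0,1)$. Then $\langle gP\rangle>0$ and, for every $c$,*
$$\frac{\langle gP_c\rangle}{\langle gP\rangle}\le\frac{c^HA^{-1}c}{1-\xi}.$$

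*Proof.* Put $\tau=\sqrt\ell/(1-\sqrt\ell)$, and define $\eta\in(0,1)$ by $(1-\xi)\eta=\tau(1-\eta)$. Then $1-\xi\eta=(1-\eta)(1+\tau)$, so
$$(1-\xi\eta)\Bigl(\frac{\ell}{(1-\xi)\eta}+\frac{\theta}{\xi(1-\eta)}\Bigr)=(1+\tau)\Bigl(\frac\ell\tau+\frac\theta\xi\Bigr)=1.$$
With $\kappa=1/(\xi\eta)>1$, this reads
$$\frac{\xi\ell}{1-\xi}+\frac{\eta\theta}{1-\eta}=\frac1{\kappa-1}. \tag{10}$$

Start from the multi-affine stable polynomial $F=g(y)\,(P(x)+zP_c(x))$. Let the *base point* be $x_t=1-\xi$, $y_t=1-\eta$, $z=0$. By homogeneity, at this point $F>0$ and
$$\partial_{x_t}\log F\le\frac{\ell}{1-\xi},\qquad \partial_{y_t}\log F\le\frac{\theta}{1-\eta},\qquad \partial_z\log F\le\frac{c^HA^{-1}c}{1-\xi}. \tag{11}$$

For $F=F_{00}+x_tF_{10}+y_tF_{01}+x_ty_tF_{11}$, define
$$E_tF=F_{00}+F_{10}+F_{01}.$$
This amounts to setting $x_t=y_t=w$, applying $1+\partial_w$, and setting $w=0$. So $E_tF$ is stable or zero, and it has nonnegative coefficients. Applying all the $E_t$ to the initial polynomial leaves $\langle gP\rangle+z\langle gP_c\rangle$. It therefore suffices to show that one step preserves positivity at the base point and the bounds (11) for the remaining variables.

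Fix $t$, and let $w$ be a remaining variable other than $x_t$ and $y_t$, with base value $w_0$. Restrict $F$ and $\partial_wF$ to the line
$$x_t=1+\xi s,\qquad y_t=1+\eta s,$$
keeping the other variables at the base point. Call the restrictions $q(s)$ and $q_1(s)$. Both have degree at most two, and the base point corresponds to $s=-1$. On these restrictions, $E_t$ acts as the linear functional
$$\mathsf E f=f(0)-\kappa\,[s^2]f,$$
where $[s^2]f$ is the coefficient of $s^2$.

The polynomial $q$ is real-rooted and positive on $[-1,\infty)$. Write its roots as $-\lambda_j$, with $\lambda_j>1$. By (10) and (11),
$$\sum_j\frac1{\lambda_j-1}=\frac{q'(-1)}{q(-1)}\le\frac1{\kappa-1}.$$
Thus every $\lambda_j\ge\kappa$. If $q$ is quadratic, then $\mathsf Eq=(\lambda_1\lambda_2-\kappa)[s^2]q>0$. Otherwise $\mathsf Eq=q(0)>0$. Positivity is preserved.

Next, $q(s)+(w-w_0)q_1(s)$ is stable in $(s,w)$. Hence $q_1/q$ has nonpositive imaginary part in the upper half-plane. A real rational function with this property has simple real poles with positive residues, and a polynomial part of degree at most one with nonpositive slope. The slope is zero here, since $q_1/q\ge0$ for $s\ge0$. Therefore
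$$\frac{q_1(s)}{q(s)}=\omega_0+\sum_j\frac{\omega_j}{s+\lambda_j},\qquad\omega_j\ge0\ \ (j\ge1). \tag{12}$$
If $q$ is quadratic, then $\lambda_2\ge\kappa$ gives
$$\frac{\mathsf E\bigl(q/(s+\lambda_1)\bigr)}{\mathsf Eq}=\frac{\lambda_2}{\lambda_1\lambda_2-\kappa}\le\frac1{\lambda_1-1},$$
and likewise with the roots exchanged. If $q$ is linear, the ratio is $1/\lambda_1\le1/(\lambda_1-1)$. If $q$ is constant, the sum in (12) is empty.

Multiplying (12) by $q$ and applying $\mathsf E$, we obtain
$$\frac{\mathsf Eq_1}{\mathsf Eq}\le\omega_0+\sum_j\frac{\omega_j}{\lambda_j-1}=\frac{q_1(-1)}{q(-1)}.$$
This says that $\partial_w\log E_tF\le\partial_w\log F$ at the base point, so (11) is preserved. ∎

### B.3. Induction on the number of bases

The quantity $\langle P^j\rangle$ is a weighted count of $j$ disjoint bases. To apply Lemma 1, we need the probability that these bases use a given vector. We bound it by deleting that vector. Deletion costs at most one unit of inverse leverage, which the induction offsets by having one basis fewer.

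**Lemma 2.** *Let $k\ge2$ be an integer, let $\rho>k$, and suppose that $\varepsilon:=8k\sqrt\rho/(\rho-k)^2\le1/2$. For every spanning family with leverages at most $1/\rho$, we have $\langle P^k\rangle>0$ and*
$$\frac{\langle P^{k-1}P_c\rangle}{\langle P^k\rangle}\le\frac{\rho}{(1-\varepsilon)(\rho-k+1)}\;c^HA^{-1}c\quad\text{for all }c.$$

*Proof.* Put $\sigma=\rho-k+1$, $G=(1-\varepsilon)\sigma$ and $\rho_j=\sigma+j-1$. The hypothesis gives $(\rho-k)^2\ge32\sqrt{\rho-k}$, so $\sigma>9$. It also gives
$$G(\sigma-G)=\sigma^2\varepsilon(1-\varepsilon)\ge4k\sqrt\rho. \tag{13}$$

We prove, for $j=1,\dots,k$, that every spanning family with leverages at most $1/\rho_j$ satisfies
$$\langle P^j\rangle>0,\qquad\frac{\langle P^{j-1}P_c\rangle}{\langle P^j\rangle}\le\frac{\rho_j}{G}\,c^HA^{-1}c\quad\text{for all }c. \tag{14}$$
For $j=1$, the ratio equals $c^HA^{-1}c$, and $\rho_1=\sigma\ge G$.

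Assume (14) for some $j<k$. Take a family with leverages at most $1/\varrho$, where $\varrho=\rho_{j+1}=\sigma+j$. Delete one vector $u_t$, and mark the quantities of the smaller family with a bar. Then $\bar A\succeq(1-1/\varrho)A$. Hence the smaller family spans, and all its leverages, as well as $u_t^H\bar A^{-1}u_t$, are at most $1/(\varrho-1)=1/\rho_j$.

Let $g$ be the square-free part of $P^j$. Since $P=\bar P+x_t\bar P_{u_t}$, we have $g(\mathbf1)=Z_0+Z_1$ and $\partial_tg(\mathbf1)=Z_1$, where
$$Z_0=\langle\bar P^j\rangle,\qquad Z_1=j\,\langle\bar P^{j-1}\bar P_{u_t}\rangle.$$
By (14), $Z_0>0$ and $Z_1/Z_0\le j/G$. This holds for every $t$. So $g$ is nonzero and stable, and it satisfies the derivative bound of Lemma 1 with $\theta=j/(j+G)$.

We claim that
$$\xi=\frac{j}{(j+G)(1-\varrho^{-1/2})^2}\le1-\frac G\varrho. \tag{15}$$
Write $\zeta=\sqrt\varrho>3$. Since $(\varrho-G)(j+G)=\varrho j+G(\sigma-G)$, inequality (15) is equivalent to
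$$G(\sigma-G)\ge j\zeta\cdot\frac{\zeta(2\zeta-1)}{(\zeta-1)^2}.$$
The last fraction is at most $4$ for $\zeta\ge3$, and $j\zeta\le k\sqrt\rho$. So the claim follows from (13).

Finally, $\langle gP\rangle=\langle P^{j+1}\rangle$ and $\langle gP_c\rangle=\langle P^jP_c\rangle$. Lemma 1 with $\ell=1/\varrho$, together with (15), gives (14) for $j+1$. ∎

### B.4. End of the proof

Apply Lemma 2 to the slots of factor $i$, with $k=k_i$ and $\rho=1/\ell_i$. Its parameter $\varepsilon$ equals $\varepsilon_i$. Summing over the vectors $c$ of an orthonormal basis gives
$$\frac{\langle P_i^{k_i-1}Q_i\rangle}{\langle P_i^{k_i}\rangle}\le\frac{\operatorname{tr}T_i^{-1}}{(1-\varepsilon_i)(1-\delta_i+\ell_i)}.$$
Substituting into (9) proves (5). For flat loads,
$$1-\delta_i+\ell_i=\frac{m-K+K_i}{m}\ge\frac{m-K+1}{m},$$
which gives (6). ∎

## Appendix C. Proof of Theorem 3

We first note that any proper subspace of $\mathbb R^M$ containing the constants is a low-pass Laplacian band. Let $\Pi$ be its orthogonal projector and $J$ the all-ones matrix. The matrix
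$$MI-J-\tfrac12(\Pi-J/M)$$
has zero row sums and negative off-diagonal entries, so it is the Laplacian of a connected weighted graph. Its eigenvalues are $0$ and $M-\frac12$ on the subspace, and $M$ on the orthogonal complement. It is therefore enough to specify the two signal spaces.

**The factors.** The first factor has nodes $(t,j)$ with $t\in[p]$ and $0\le j\le n$. For a large parameter $\Gamma$, its signals are
$$f(t,j)=\tau_t+\beta_j\ \ (j\ge1),\qquad f(t,0)=\Gamma\tau_t+\beta_1,\qquad\sum_t\tau_t=0.$$
This space contains the constants and has dimension $p+n-1$. Give load one to the $m=pn$ nodes with $j\ge1$, and load zero to the others. Restricted to the loaded nodes, the space is invariant under permutations of $t$ and of $j$. Hence their leverages are equal.

The second factor has $m$ nodes of load one, divided into $k$ equal classes. Its signals are constant on classes. Its leverages are also equal, and $T_2=I$.

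A design with these loads splits the loaded nodes of the first factor into sets $\mathcal W_1,\dots,\mathcal W_k$ of size $m/k$, according to the class of their partner. Let $V(\mathcal W)$ be the total variance, over all nodes of the first factor, of the least-squares estimate of $f$ from samples on $\mathcal W$. In the basis of normalized class indicators, the information matrix is block diagonal. Therefore
$$\mathrm{MSE}=\frac mk\sum_{l=1}^kV(\mathcal W_l),\qquad\mathrm{MSE}_0=mk\,V([p]\times[n]). \tag{16}$$

**The variances.** We use the classical trace bound for block designs [19]. If $V(\mathcal W)$ is finite, then $\mathcal W$ meets every column $j\in[n]$. Let $z_j\in\{0,1\}^p$ indicate the nodes that it contains there. Eliminating the $\beta_j$ leaves the following information matrix for $\tau$:
$$C=\sum_{j=1}^n\Bigl(\operatorname{diag}(z_j)-\frac{z_jz_j^T}{\mathbf1^Tz_j}\Bigr).$$
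It has rank $p-1$ and trace $|\mathcal W|-n$. Hence
$$\sum_t\operatorname{Var}\hat\tau_t=\operatorname{tr}C^\dagger\ge\frac{(p-1)^2}{|\mathcal W|-n}.$$
Since $\sum_t\hat\tau_t=0$, the nodes with $j=0$ contribute $\Gamma^2\operatorname{tr}C^\dagger+p\operatorname{Var}\hat\beta_1$ to $V(\mathcal W)$. With $|\mathcal W_l|=pn/k$, this gives
$$V(\mathcal W_l)\ge\frac{\Gamma^2k(p-1)^2}{n(p-k)}.$$

For the full set $[p]\times[n]$, we have $C=n(I-J/p)$ and $\operatorname{Var}\hat\beta_1=1/p$. The observed nodes contribute the trace of the least-squares projector, which is $K_1$. Thus
$$V([p]\times[n])=K_1+1+\Gamma^2(p-1)/n.$$

By (16), every design with the prescribed loads satisfies
$$\frac{\mathrm{MSE}}{\mathrm{MSE}_0}\ge\frac{p-1}{p-k}\cdot\frac{\Gamma^2(p-1)/n}{K_1+1+\Gamma^2(p-1)/n}.$$
This exceeds $\gamma$ when $\Gamma$ is large. ∎
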